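# Sharp signal thresholds for the agreement of marginal and joint local false discovery rates at a fixed configuration

Claude

*Autonomous unpublished manuscript*

In their correction to [12], Xie, Cai and Li [11] state that the marginal and joint local false discovery rates of a hypothesis are asymptotically equal under any positive definite Gaussian correlation. Their theorem covers a non-null proportion $p=m^{-\tau_1}$ and signals of size at least $(2\tau_2\log m)^{1/2}$ with $\tau_2>\tau_1$. Their argument distinguishes the true configuration of signals from the working one, and never uses the distribution of the true one.

We study how far the theorem extends to every true configuration with at most $mp$ signals. Without a bound on the spectrum of the correlation matrix, no value of $\tau_2$ suffices. For equal signals and spectra bounded away from zero and infinity, we find the exact threshold. When all eigenvalues tend to one, it is
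$$\tau_2=1+\sqrt{1-\tau_1^2}.$$
Below this curve the joint statistic can reject a given true null with probability tending to one, even for correlation matrices that converge to the identity in Frobenius norm. We also find the threshold below which the joint rule can have false discovery proportion tending to one at a configuration with about $mp$ signals.

Let $X=\mu\circ\theta+Z\in\mathbb R^m$, where $\circ$ is the entrywise product. The noise $Z$ is $N(0,\Sigma)$, with $\Sigma$ positive definite and $\sigma_{ii}=1$. The $\mu_j$ are independent draws from $G$, and $\mu$, $\theta$, $Z$ are independent. The statistics
$$T_{OR,i}=\mathrm{pr}(\theta_i=0\mid X),\qquad T_{MG,i}=\mathrm{pr}(\theta_i=0\mid X_i)$$
are computed under the working model in which the $\theta_j$ are independent Bernoulli$(p)$ variables.

We write $E_0$ for expectation when the data come from the same $G$ and $\Sigma$ and a fixed configuration $\theta=\theta_0$. Limits in probability refer to this law. Put $S=\{j:\theta_{0,j}=1\}$ and $u=(2\tau_2\log m)^{1/2}$. All of $G,\Sigma,\theta_0$ may depend on $m$.

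**Assumption (A).** $p=m^{-\tau_1}$ with $0<\tau_1<1$, and $|S|\le mp$.

**Assumption (B).** $\tau_2>\tau_1$, and $|\mu_j|\ge u$ almost surely. We write $(\mathrm B^*)$ for the special case $\mu_j=u$.

**Assumption $(\mathrm C_L)$.** $\limsup_m\lambda_{\max}(\Sigma)\le L$ for a constant $L\ge1$. We write $(\mathrm C_L^*)$ if also $\liminf_m\lambda_{\min}(\Sigma)>0$.

**Remark.** The theorem of [11] is true when $\theta_0$ is drawn from the working prior. In that case $1-T_{OR,i}$ and $1-T_{MG,i}$ are conditional expectations of $\theta_i$. Their mean squared errors are at most that of $1\{|X_i|>u/2\}$, which tends to zero. Step 2 of the proof in [11], however, sums over working configurations inequalities that hold on different events and under different laws. Our examples show that the resulting inequality (15) of [11] can fail at a fixed $\theta_0$.

The optimality results in [5], [6], [9] and [12] average over the working prior. At fixed parameters, [1] and [2] give guarantees for posterior null probabilities under independent noise, and [1] reaches the boundary $\tau_2=\tau_1$. For correlated regression, [3] and [13] prove posterior selection consistency for signals strong enough for exact recovery. Sharp phase diagrams for the total number of errors appear in [7] and [8], for sparse Gram matrices and random supports. Under independence the exact recovery boundary is $(1+\sqrt{1-\tau_1})^2$; see [7]. We know of no earlier sharp threshold for an individual posterior probability under correlation and arbitrary supports. We assume no sparsity of $\Sigma$ or its inverse.

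Let $\kappa=(1-\tau_1)/2$ and $q_k=\max(1,k/L)$, and define
$$\rho_L=\max_{k=1,2,\dots}\ \frac{\big(\sqrt\kappa+\sqrt{\kappa+k\tau_1}\big)^2}{q_k}.$$
The terms increase for $k\le L$ and decrease to $L\tau_1$ for $k\ge L$. Hence the maximum is attained at $\lfloor L\rfloor$ or $\lceil L\rceil$, and $\rho_L>L\tau_1$. In particular,
$$\tau_1<\rho_1=1+\sqrt{1-\tau_1^2}<\big(1+\sqrt{1-\tau_1}\big)^2 .$$

**Theorem 1.** Consider sequences $(\Sigma,\theta_0)$ satisfying (A), $(\mathrm B^*)$ and $(\mathrm C_L^*)$.

(i) If $\tau_2>\rho_L$, every such sequence satisfies
$$\max_{i\le m}E_0|T_{OR,i}-T_{MG,i}|\to0. \tag{1}$$

(ii) If $\tau_1<\tau_2<\rho_L$, there is such a sequence with $|S|\sim mp$ and
$$\theta_{0,1}=0,\qquad T_{MG,1}\to1,\qquad T_{OR,1}\to0\quad\text{in probability}. \tag{2}$$
For $L=1$ it can be chosen with $\|\Sigma-I\|_F\to0$.

The lower bound on the eigenvalues cannot be dropped. Without it, the threshold for $L=1$ rises to the exact recovery boundary.

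**Theorem 2.** Under (A), (B) and $(\mathrm C_L)$, (1) holds if $\tau_2>L(1+\sqrt{1-\tau_1})^2$. If $\tau_1<\tau_2<(1+\sqrt{1-\tau_1})^2$, then (2) holds for some sequence satisfying (A), $(\mathrm B^*)$ and $(\mathrm C_1)$.

Fix $\alpha\in(0,1)$. The joint rule rejects when $T_{OR,i}\le\alpha$, and the marginal rule rejects when $T_{MG,i}\le\alpha$. Let FDP be the fraction of rejections that are false, and TPP the fraction of $S$ that is rejected.

**Theorem 3.** Assume (A), (B), $(\mathrm C_L)$ and $|S|\sim mp$. The marginal rule has $(\mathrm{FDP},\mathrm{TPP})\to(0,1)$ in probability.

(i) If $\tau_2>L\tau_1$, so does the joint rule, and $\sum_i|T_{OR,i}-T_{MG,i}|=o_P(mp)$.

(ii) If $\tau_1<\tau_2<L\tau_1$, there is such a sequence for which the joint rule has $(\mathrm{FDP},\mathrm{TPP})\to(1,0)$ in probability. It satisfies $(\mathrm B^*)$ and $(\mathrm C_L^*)$, and $\Sigma$ is block diagonal with blocks of bounded size.

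**Remark.** The curve $\rho_1$ has a simple interpretation. Near independence the posterior overlooks a fraction of about $m^{-c}$ of the signals, where $c=(\tau_2-\tau_1)^2/(4\tau_2)$. These errors share a sign, and a row of $\Sigma^{-1}$ can add them with weights of order $(mp)^{-1/2}$. The resulting bias diverges when $c<\kappa$. The main work is to show that no other mechanism raises the threshold, apart from finite clusters when $L>1$.

We do not treat equality in the thresholds, Theorem 1(i) for general $G$, or sharpness of Theorem 2 for $L>1$.

Several ideas in the proofs are borrowed. The graph of large entries and the use of error exponents for small clusters come from [7] and [8]. Theorem 3(ii) exploits the signal cancellation discussed there. Deleting part of an error set is Peierls' argument, and counting sets through a small fingerprint is in the spirit of [10]. Lemma 3 uses the standard testing method for posteriors [4].

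Throughout the proofs $m$ is large, and $K$ denotes constants not depending on $m$. Put $\omega=p/(1-p)\in[p,2p]$ and $\nu(A)=|A\cap S|-|A\setminus S|$. Draw $\theta$ from the working posterior and let $D=\{j:\theta_j\ne\theta_{0,j}\}$. Write $\Pi$ for the law of $D$ given $X$, and $P$ for the joint law of $(X,D)$. Then
$$|T_{OR,i}-(1-\theta_{0,i})|=\Pi(i\in D). \tag{3}$$

The marginal statistic can be handled at once. Let $f_0,f_1$ be the null and non-null densities of $X_i$, so that $1-T_{MG,i}\le\omega f_1/f_0$ and $T_{MG,i}\le f_0/(\omega f_1)$. Choose $\sqrt{\tau_1}<z<\sqrt{\tau_2}$ and split the expectation at $|X_i|=z(2\log m)^{1/2}$. This gives
$$E_0|T_{MG,i}-(1-\theta_{0,i})|\le
\begin{cases}2m^{-z^2}+\omega m^{-(\sqrt{\tau_2}-z)^2}=o(p),& i\notin S,\\[2pt]
m^{-(\sqrt{\tau_2}-z)^2}+2\omega^{-1}m^{-z^2}=o(1),& i\in S.\end{cases} \tag{4}$$

**Lemma 1.** Let $U$ be a set of vertices in a graph with degrees at most $\Delta$. There are at most $\{e(|U|/n+\Delta)\}^n$ sets of $n$ vertices all of whose connected components meet $U$.

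*Proof.* In a fixed order, query membership of the vertices of $U$, and then of the unqueried neighbors of members already found. This finds the whole set in at most $|U|+n\Delta$ queries. The positions of the $n$ positive answers determine the set, and $\binom Nn\le(eN/n)^n$. $\square$

**Proof of Theorem 1(i).** By (3) and (4), it suffices to prove $\max_iP(i\in D)\to0$. Since $\rho_{L'}\le(L'/L)\rho_L$ for $L'>L$, we may enlarge $L$ slightly and assume $\lambda_{\max}(\Sigma)\le L$. Let $\Omega=\Sigma^{-1}$, and choose a constant $\Lambda\ge1$ with $\|\Omega\|\le\Lambda$.

1\) *The weight of an error set.* Define
$$c_k=\frac{(\tau_2q_k-k\tau_1)_+^2}{4\tau_2q_k},\qquad b=\frac{(\tau_2-L\tau_1)^2}{4\tau_2L}.$$
The difference $c_k-\kappa$ has the same sign as $\tau_2q_k-(\sqrt\kappa+\sqrt{\kappa+k\tau_1})^2$. Also $\tau_2>L\tau_1$, and $(\tau_2q-k\tau_1)^2/q$ increases in $q$ for $q\ge k/L$. Hence $c_k\ge bk>0$ and $c:=\min_kc_k>\kappa$.

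For $A\subset\{1,\dots,m\}$, let $x_A$ have entries $1-2\theta_{0,j}$ on $A$ and zero elsewhere, and put $q(A)=x_A^T\Omega x_A$. The posterior probability that $D=A$ is proportional to
$$W(A)=\omega^{-\nu(A)}\exp\{ux_A^T\Omega Z-u^2q(A)/2\}.$$
For disjoint $A$ and $A'$,
$$W(A\cup A')=W(A)W(A')\exp(-u^2x_A^T\Omega x_{A'}). \tag{5}$$

Let $|A|=k\ge1$. The eigenvalue bound gives $q(A)\ge k/L$. For $j\in A$, Cauchy–Schwarz gives $1=(e_j^Tx_A)^2\le\sigma_{jj}q(A)$. Thus $q(A)\ge q_k$. Set
$$t(A)=\frac{\tau_2q(A)-\tau_1\nu(A)}{2\tau_2q(A)}\in(0,1),\qquad
\psi(A)=\frac{\{\tau_2q(A)-\tau_1\nu(A)\}^2}{4\tau_2q(A)}.$$
Since $x_A^T\Omega Z\sim N(0,q(A))$,
$$E_0W(A)^{t(A)}\le2^{|A|}m^{-\psi(A)}. \tag{6}$$
We have $\nu(A)\le k$, and replacing $\nu=k$ by $\nu=-k$ increases $\psi$ by $k\tau_1$. Therefore
$$\psi(A)\ge\max(c,b|A|),\qquad\text{and}\qquad\psi(A)\ge c+\tau_1\ \text{ if }A\cap S=\emptyset. \tag{7}$$

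2\) *Quiet components.* Because $2c+\tau_1>1$, we can fix $\delta\in(0,1/2)$ so small that, with $\beta=3\delta/b$,
$$8\delta<b,\qquad(1-\beta)(2c+\tau_1)>1+2\delta. \tag{8}$$
Join distinct $j,l$ when $|\Omega_{jl}|>m^{-\delta}$. The rows of $\Omega$ have Euclidean norm at most $\Lambda$, so the degrees are at most $\Lambda^2m^{2\delta}$.

Obtain $M$ from $\Omega$ by setting the diagonal and the entries on edges to zero. Its entries are bounded by $m^{-\delta}$ and its rows have norm at most $\Lambda$. The absolute row sums of $\Omega-M$ are at most $\Lambda+\Lambda^2m^\delta$, so $\|M\|\le3\Lambda^2m^\delta$.

Put $g(A)=Mx_A$, $\epsilon=1/\log m$ and $k_0=\lceil1/\delta\rceil$. Let $\mathcal C$ be the family of nonempty connected sets of size at most $k_0$. Call a component $C$ of $D$ *quiet* if $C\in\mathcal C$ and $|g_j(D)|\le\epsilon$ for all $j\in C$. We claim that, for fixed $n$ and distinct $C_1,\dots,C_n\in\mathcal C$,
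$$P(C_1,\dots,C_n\text{ are quiet components of }D)\le K\prod_{a=1}^nm^{-\psi(C_a)}. \tag{9}$$

We may assume that the $C_a$ are disjoint with no edges between them. Then
$$u^2|x_{C_a}^T\Omega x_{C_{a'}}|\le u^2k_0^2m^{-\delta}=o(1),\qquad a\ne a'. \tag{10}$$
Let $J\subset\{1,\dots,n\}$ and $A=\bigcup_{a\in J}C_a$. For any $D$ in the event in (9),
$$|x_A^T\Omega x_{D\setminus A}|=|x_A^T\{g(D)-g(A)\}|\le nk_0\epsilon+(nk_0)^2m^{-\delta}\le Ku^{-2}.$$
By (5) and (10), $W(D)\le KW(D\setminus A)\prod_{a\in J}W(C_a)$. The map $D\mapsto D\setminus A$ is injective on the event, so the event has posterior probability at most $K\prod_{a\in J}W(C_a)$. Minimizing over $J$ gives the bound
$$K\prod_a\min\{1,W(C_a)\}\le K\prod_aW(C_a)^{t(C_a)}.$$
By (10) and the Gaussian moment generating function, the expectation of the last product is $1+o(1)$ times the product of the expectations. Now (6) proves (9).

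3\) *The quiet components have negligible influence on every coordinate.* Let
$$\pi_j=\sum_{C\in\mathcal C:\,j\in C}m^{-\psi(C)}.$$
By Lemma 1, at most $m^{3\delta k}$ connected sets of size $k$ contain $j$. By (7), $\psi(C)\ge(1-\beta)\psi(C)+3\delta|C|$. Hence $\pi_j\le k_0m^{-(1-\beta)c}$, and sets disjoint from $S$ contribute at most $k_0m^{-(1-\beta)(c+\tau_1)}$ to $\pi_j$. Counting separately the sets that meet $S$ and those that do not,
$$\sum_j\pi_j\le k_0\sum_{C\in\mathcal C}m^{-\psi(C)}
\le k_0^2\big\{m^{1-\tau_1-(1-\beta)c}+m^{1-(1-\beta)(c+\tau_1)}\big\}.$$
Multiplying by the bound on $\max_j\pi_j$ and using (8),
$$\sum_j\pi_j^2\le2k_0^3\,m^{1-(1-\beta)(2c+\tau_1)}\le m^{-2\delta}. \tag{11}$$

Let $Q$ be the union of the quiet components. Put $y_j(C)=\sum_{l\in C}|M_{jl}|$ and $Y_j=y_j(Q)$. For $C\in\mathcal C$ we have $y_j(C)\le k_0m^{-\delta}$. By Cauchy–Schwarz and (11), for every fixed integer $r\ge1$,
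$$\sum_{C\in\mathcal C}y_j(C)^rm^{-\psi(C)}\le(k_0m^{-\delta})^{r-1}\sum_l|M_{jl}|\pi_l\le Km^{-r\delta}.$$
Expand $Y_j^n$ as a sum over $n$-tuples of quiet components, and group the tuples according to which entries coincide. By (9) and the last display, each of the finitely many patterns contributes at most $Km^{-n\delta}$ to the expectation. With $n=\lceil2/\delta\rceil$, Markov's inequality gives
$$P\big(\max_jY_j>\epsilon/2\big)\le Km^{-1}(\log m)^n\to0. \tag{12}$$

4\) *There are few possibilities for the remaining errors.* Let $\mathcal B$ be the family of nonempty sets $A$ such that each component of $A$ either has more than $k_0$ elements or contains a vertex $j$ with $|g_j(A)|>\epsilon/2$. If $\max_jY_j\le\epsilon/2$, then $D\setminus Q$ is empty or belongs to $\mathcal B$. We show that, for large $m$ and all $n\ge1$,
$$\#\{A\in\mathcal B:|A|=n\}\le m^{8\delta n}. \tag{13}$$

Fix such an $A$, and let $A^*=\{j\in A:|g_j(A)|>\epsilon/2\}$. Form $R\subset A$ by keeping each element independently with probability $\delta$. Put
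$$U_R=\{j\le m:|g_j(R)|>m^{-\delta}\}.$$
For $j\in A^*$, the variable $g_j(R)$ is a sum of independent terms, each within $m^{-\delta}$ of its mean. Its own mean exceeds $\delta\epsilon/2$ in absolute value. Let $\sigma^2$ be its variance.

- If $\sigma\le m^{-\delta/2}$, Chebyshev's inequality bounds the probability that $j\notin U_R$ by $m^{-\delta}/(\delta\epsilon/2-m^{-\delta})^2$.
- If $\sigma>m^{-\delta/2}$, the Berry–Esseen inequality bounds it by $Km^{-\delta}/\sigma\le Km^{-\delta/2}$.

Both bounds are below $\delta$ for large $m$, uniformly in $A$ and $j$. So some $R$ satisfies $|R|+|A^*\setminus U_R|\le2\delta n$.

Let $R'$ consist of $A^*\setminus U_R$ and one vertex from each component of $A$ with more than $k_0$ elements. Then $|R|+|R'|\le3\delta n$, and there are at most $(2m+1)^{3\delta n}$ pairs $(R,R')$ with this property. Every component of $A$ meets $U=U_R\cup R'$. This set is determined by the pair, and
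$$|U|\le m^{2\delta}\|M\|^2|R|+|R'|\le10\Lambda^4m^{4\delta}n.$$
By Lemma 1, the count in (13) is at most $(2m+1)^{3\delta n}(11e\Lambda^4m^{4\delta})^n\le m^{8\delta n}$.

5\) *Conclusion.* Fix $A\in\mathcal B$. If $D\setminus Q=A$ and $\max_jY_j\le\epsilon/2$, then
$$u^2|x_A^T\Omega x_Q|=u^2|x_A^TMx_Q|\le\tau_2|A|.$$
By (5) and the injectivity of $D\mapsto D\setminus A$, such sets $D$ have total posterior probability at most
$$\min\{1,e^{\tau_2|A|}W(A)\}\le e^{\tau_2|A|}W(A)^{t(A)}.$$
Combining (6), (7), (8), (12) and (13),
$$P(D\ne Q)\le o(1)+\sum_{n\ge1}\big(2e^{\tau_2}m^{8\delta-b}\big)^n\to0.$$
Finally, (9) and (11) give $P(i\in Q)\le K\pi_i\le Km^{-\delta}$ for every $i$. $\square$

The next lemma supplies the counterexamples for Theorems 1 and 2.

**Lemma 2.** Assume $p=m^{-\tau_1}$ and $(\mathrm B^*)$. Let $k$ be a positive integer and $\ell$ a real number, with $\ell=1$ if $k=1$ and $1\le\ell<k$ otherwise. Let $0\le\gamma<1-\tau_1$, and suppose that
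$$c':=\frac{k(\tau_2-\ell\tau_1)_+^2}{4\ell\tau_2}<\frac{1-\tau_1+\gamma}2.$$
Then (2) holds for a sequence satisfying (A), $(\mathrm C_\ell)$, $|S|\sim mp$ and $\liminf_m m^\gamma\lambda_{\min}(\Sigma)>0$. If $k=1$ and $\gamma=0$, then also $\|\Sigma-I\|_F\to0$.

*Proof.* Choose $\delta>0$ with $3\delta<(1-\tau_1+\gamma)/2-c'$ and $2\delta<(1-\tau_1-\gamma)/2$.

1\) *Construction.* Let $s=k\lfloor mp/k\rfloor$, and divide $S=\{2,\dots,s+1\}$ into blocks of size $k$. Let $\Gamma$ be the block diagonal correlation matrix on $S$ with correlation $(\ell-1)/(k-1)$ within blocks, or $\Gamma=I$ if $k=1$. Vectors constant on blocks have eigenvalue $\ell$. Any other eigenvalue equals $(k-\ell)/(k-1)\in(0,1]$.

Put
$$v=s^{-1/2}1_S,\quad\lambda=m^{-\gamma},\quad a=1-\frac{\ell-\lambda}s,\quad h=\sqrt{s\lambda/a},\quad\eta=m^{-\delta}.$$
Let $Z_S$ have covariance $\{\Gamma-(\ell-\lambda)vv^T\}/a$, which has unit diagonal. Then $w_0=h^{-1}\sum_{j\in S}Z_j$ is standard normal. Set
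$$Z_1=-\eta w_0+\sqrt{1-\eta^2}\,\xi,$$
where $\xi$ and the remaining coordinates of $Z$ are independent standard normal variables, independent of $Z_S$.

The plane spanned by $e_1$ and $v$ is invariant under $\Sigma$. On it, $\Sigma$ lies between $(1-\eta)\,\mathrm{diag}(1,\lambda/a)$ and $(1+\eta)\,\mathrm{diag}(1,\lambda/a)$. Every other eigenvalue is $1$ or an eigenvalue of $\Gamma/a$. This proves the spectral claims. When $k=1$ and $\gamma=0$,
$$\Sigma=I-\eta(e_1v^T+ve_1^T),\qquad\|\Sigma-I\|_F=\sqrt2\,\eta.$$

2\) *The posterior.* Let $A=D\cap S$ be the set of overlooked signals. Put $r=Z_S+u1_A$ and $w=w_0+u|A|/h$. The precision matrix of $Z_S$ is $a\{\Gamma^{-1}+(\lambda^{-1}-\ell^{-1})vv^T\}$. So the posterior weight of $(\theta_1,A)$ is proportional to
$$\omega^{\theta_1-|A|}\exp\Big\{-\frac a2r^T\Gamma^{-1}r\Big\}\cdot
\exp\Big\{-\frac{(1-\lambda/\ell)w^2}2-\frac{(Z_1-u\theta_1+\eta w)^2}{2(1-\eta^2)}\Big\}. \tag{14}$$
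Adding to $A$ a block $J$ disjoint from it multiplies the part of (14) before the dot by
$$\omega^{-k}\exp\{-(ak/\ell)(u\bar Z_J+u^2/2)\},$$
where $\bar Z_J$ is the block average. Call $J$ *weak* if this factor is at least one. Equivalently, $\bar Z_J\le-y+o(1)$, where $y=u(\tau_2-\ell\tau_1)/(2\tau_2)$ and the $o(1)$ term is deterministic.

We can write $Z_S=a^{-1/2}\{V-(1-\sqrt{\lambda/\ell})vv^TV\}$ with $V\sim N(0,\Gamma)$. The common entry of $vv^TV$ is $O_P(s^{-1/2})$. So, with probability tending to one, every block with $\bar V_J\le-y-1$ is weak. The $\bar V_J$ are independent $N(0,\ell/k)$ variables, and the number of such blocks is binomial with mean $m^{1-\tau_1-c'+o(1)}$.

Put $d=hm^{2\delta}$, and note that $h\sim m^{(1-\tau_1-\gamma)/2}$. By the choice of $\delta$, with probability tending to one there are at least $dm^\delta$ weak blocks, $|w_0|\le u$ and $|Z_1|\le u$. We work on this event.

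3\) *The posterior overlooks more than $d$ signals.* If $|A|\le d$, then $|w|\le2um^{2\delta}$. Adding a block changes $w$ by $uk/h$, so it changes the last exponent in (14) by $O(u^2m^{2\delta}/h)=o(1)$. Thus adding a weak block disjoint from $A$ retains at least half of the weight.

Each such $A$ admits at least $d(m^\delta-1)$ of these additions. Each resulting set arises in at most $d+1$ ways. Double counting gives
$$\Pi(|A|\le d)\le\frac{2(d+1)}{d(m^\delta-1)}\to0.$$

4\) *The first hypothesis is rejected.* If $|A|>d$, then $Z_1+\eta w\ge u(m^\delta-2)$. By (14), the conditional odds of $\theta_1=1$ given $A$ are
$$\omega\exp\Big\{\frac{u(Z_1+\eta w)-u^2/2}{1-\eta^2}\Big\}\ge\omega\exp\{u^2(m^\delta-3)\}\to\infty.$$
Hence $T_{OR,1}\to0$ in probability, while $T_{MG,1}\to1$ by (4). $\square$

**Proof of Theorem 1(ii).** Since $\tau_2<\rho_L$, an index $k$ attaining the maximum in $\rho_L$ has $c_k<\kappa$. For $L=1$ this index is $k=1$. At $\ell=\min(k,L)$ we have $c'=c_k$. Apply Lemma 2 with $\gamma=0$ and this $\ell$, decreased slightly if $1<k\le L$. $\square$

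The remaining positive results allow general $G$ and rest on one inequality.

**Lemma 3.** Assume (A), (B) and $\lambda_{\max}(\Sigma)\le L$. For $0<z<\sqrt{\tau_2}$, put
$$F=\big\{j:1\{|X_j|>z(2\log m)^{1/2}\}\ne\theta_{0,j}\big\},\qquad
H=m^{1-z^2/L}+m^{1-\tau_1-(\sqrt{\tau_2}-z)^2/L}.$$
Then $E_0|F|\le2H$, and for every $n\ge0$,
$$E_0\Big[1\{|F|\le n\}\sum_{A\ne\emptyset}2^{|A|}\Pi(D=A)\Big]\le m^{\tau_2n}(e^{16H}-1).$$

*Proof.* The first claim follows from the normal tail bound and $L\ge1$. For the second, let $\mathrm{pr}_A$ be the law of the data when $\theta_0$ is flipped on $A$, with $F$ still defined from $\theta_0$. Since $\Pi(D=A)\le\Pi(D=A)/\Pi(D=\emptyset)$, a change of measure gives
$$E_0[1\{|F|\le n\}\Pi(D=A)]\le\omega^{-\nu(A)}\,\mathrm{pr}_A(|F|\le n).$$

Put $t_j=z(2\log m)^{1/2}$ for $j\in S$, and $t_j=(\sqrt{\tau_2}-z)(2\log m)^{1/2}$ otherwise. Under $\mathrm{pr}_A$, every $j\in A\setminus F$ has $|Z_j|\ge t_j$.

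For a fixed set $A'$, each sum $\sum_{j\in A'}\pm t_jZ_j$ has variance at most $L\sum_{j\in A'}t_j^2$. A union bound over the signs gives
$$\mathrm{pr}(|Z_j|\ge t_j\text{ for all }j\in A')\le\prod_{j\in A'}2e^{-t_j^2/(2L)}.$$
There are at most $2^{|A|}$ choices of $A'=A\setminus F$, each omitting at most $n$ elements of $A$. Also $t_j^2/(2L)\le\tau_2\log m$. Therefore
$$\mathrm{pr}_A(|F|\le n)\le m^{\tau_2n}\prod_{j\in A}4e^{-t_j^2/(2L)}.$$
Multiply by $2^{|A|}\omega^{-\nu(A)}$ and sum over nonempty $A$. The result follows from $|S|\omega^{-1}\le m$, $m\omega\le2m^{1-\tau_1}$ and $1+x\le e^x$. $\square$

**Proof of Theorem 2.** Enlarge $L$ slightly so that $\lambda_{\max}(\Sigma)\le L$. Choose $z$ with $z>\sqrt L$ and $\sqrt{\tau_2}-z>\sqrt{L(1-\tau_1)}$. Then $H\to0$, and Lemma 3 with $n=0$ gives
$$P(D\ne\emptyset)\le2H+e^{16H}-1\to0.$$
With (3) and (4), this proves (1).

If $\tau_1<\tau_2<(1+\sqrt{1-\tau_1})^2$, then $(\tau_2-\tau_1)^2/(4\tau_2)<1-\tau_1$. Apply Lemma 2 with $k=\ell=1$ and $\gamma$ close to $1-\tau_1$. $\square$

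**Proof of Theorem 3.** Each wrong decision of a rule $T_i\le\alpha$ contributes at least $\min(\alpha,1-\alpha)$ to $\sum_i|T_i-(1-\theta_{0,i})|$. So $(\mathrm{FDP},\mathrm{TPP})\to(0,1)$ whenever this sum is $o_P(mp)$. By (4), this holds for the marginal rule.

1\) Suppose $\tau_2>L\tau_1$. Enlarge $L$ slightly as before, and choose $z>0$ with $L\tau_1<z^2<\tau_2$. Then $(H+1)\log^2m=o(mp)$. Apply Lemma 3 with $n=(H+1)\log m$. By Markov's inequality, with probability tending to one, $|F|\le n$ and
$$\sum_A2^{|A|}\Pi(D=A)\le1+m^{\tau_2n+1}e^{16H}.$$
On this event, (3) and Jensen's inequality give
$$\sum_i|T_{OR,i}-(1-\theta_{0,i})|=\sum_A|A|\,\Pi(D=A)\le K(H+1)\log^2m=o(mp).$$
Together with (4), this proves (i).

2\) Suppose $\tau_1<\tau_2<L\tau_1$, and take $\mu_j=u$. Fix $\ell\in(\tau_2/\tau_1,L)$ and a large integer $k$. Let $Z_1,\dots,Z_k$ have common correlation $(\ell-1)/(k-1)$ and average $\bar Z$. Put
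$$Z_{k+1}=-\bar Z+\sqrt{1-\ell/k}\;\xi$$
for an independent standard normal $\xi$. These $k+1$ variables have a positive definite correlation matrix whose largest eigenvalue is at most $\ell+\ell/\sqrt k\le L$.

Let $\Sigma$ consist of copies of this block and at most $k$ independent leftover coordinates. Let $\theta_0$ equal $(1,\dots,1,0)$ on $\lfloor mp/k\rfloor$ blocks and vanish elsewhere.

The posterior factorizes over blocks. In a block containing signals, consider a configuration that drops $j$ signals and has last entry $t\in\{0,1\}$. Its weight $W$ is $m^{-\Phi(j,t)+o_P(1)}$, where
$$\Phi(j,t)=\tau_2\Big\{\frac{k-1}{k-\ell}\Big(j-\frac{j^2}k\Big)+\frac{j^2}{k\ell}+\frac{(t-j/k)^2}{1-\ell/k}\Big\}-\tau_1(j-t).$$
Since $\ell>1$, this is strictly concave in $j$ for large $k$. So every minimizer has $j\in\{0,k\}$. We have $\Phi(0,0)=0<\Phi(0,1)$ and, for large $k$,
$$\Phi(k,1)=k\Big(\frac{\tau_2}\ell-\tau_1\Big)+\tau_1<0,\qquad
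\Phi(k,0)-\Phi(k,1)=\frac{\tau_2}{1-\ell/k}-\tau_1>0.$$
The posterior on the block therefore concentrates at $(0,\dots,0,1)$, which is wrong in every coordinate.

The blocks containing signals are identically distributed. By Markov's inequality, the joint rule makes $o_P(mp)$ true discoveries and at least $\{1-o_P(1)\}mp/k$ false ones. This proves (ii). $\square$
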